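# Sharp Comparisons between Geodesic and Horospherical Sliced-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions on a hyperbolic space can be sliced along totally geodesic hyperplanes or along horospheres. The resulting discrepancies, GHSW and HHSW, are used for the same tasks, and we ask what a small value of one says about the other. We show that a power of HHSW bounds GHSW on the whole space, with a constant independent of supports and moments, and that no converse holds. For the quadratic cost, the optimal exponent is $\min(1/2,2/d)$ in every dimension $d$. For any order $p$, it is $p/(p+d-2)$ beyond an explicit dimension. The decay with $d$ comes from the ideal boundary: on a bounded set and for $p\ge2$, each discrepancy controls the other with optimal exponent $1/p$ in all dimensions.

## 1 Introduction

Hyperbolic spaces are a standard setting for hierarchical data (Nickel & Kiela, 2017), and learning in them requires cheap ways to compare distributions. Bonet et al. (2023) gave two hyperbolic versions of the sliced-Wasserstein distance SW of Rabin et al. (2011). GHSW sends each point to its nearest point on a geodesic. HHSW moves it along a horosphere, following Chami et al. (2021). The two constructions coincide in flat space. In the experiments of Bonet et al. (2023), they have different magnitudes and different gradient flows, especially far from the origin. It is therefore natural to ask whether a model fitted with one loss is accurate for the other.

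Most known comparisons relate a sliced distance to the Wasserstein distance $W_p$. On a Euclidean ball, Bonnotte (2013) proved $W_1\lesssim SW_1^{1/(d+1)}$, and Carlier et al. (2025) obtained the optimal exponent $1/d$. Niles-Weed & Shkrob (2026) settled the optimality question for max-slicing at order one. The closest work to ours is by Zighem (2026), who found the exponents for all orders. For $p\ge2$, the exponent between $W_p$ and $SW_p$ is $\min(1/p,2/(d+2))$. That paper also compares the mean and the maximum over directions of the same linear slices.

These results do not settle our question. On bounded sets, passing through $W_p$ gives an exponent that decays with the dimension, a loss we show to be unnecessary. On the whole space, neither discrepancy controls $W_p$.

**Contributions.** We compare the two slicings directly. We prove $GHSW_p\le C\,HHSW_p^{\kappa}$ on the whole space for all $d\ge2$ and $p\ge1$. We determine the optimal $\kappa$ for $p=2$ in every dimension, and for every $p$ in all large dimensions. We describe HHSW near infinity through a logarithmic potential, which yields the extremal examples. Finally, we find the optimal exponent in both directions on bounded sets when $p\ge2$.

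## 2 Background

In this Section, we recall the two discrepancies and then the facts from harmonic analysis that we use. Throughout, $d\ge2$, $n=d-1$, and $\sigma$ is the uniform probability on the unit sphere $S\subset\mathbb R^d$.

### 2.1 Slicing on Hyperbolic Spaces

**Klein model.** Let $\mathbb H^d$ have curvature $-1$ and origin $o$. The map $k=(x_1,\dots,x_d)/x_0$ identifies the Lorentz model with the open unit ball $\mathbb K$, whose boundary $S$ is the set of ideal points. For $v\in S$, the geodesic coordinate and the Busemann function (Bonet et al., 2023, Propositions 3.2 and 3.3) become
$$P^v(k)=\operatorname{arctanh}\langle k,v\rangle,\qquad B^v(k)=\log\frac{1-\langle k,v\rangle}{\sqrt{1-|k|^2}} .$$
Both are 1-Lipschitz for the hyperbolic distance.

**The discrepancies.** For $\mu,\nu\in\mathcal P_p(\mathbb H^d)$, the probability measures with finite $p$-th moment,
$$GHSW_p^p(\mu,\nu)=\int_S W_p^p(P^v_\#\mu,P^v_\#\nu)\,d\sigma(v),\qquad HHSW_p^p(\mu,\nu)=\int_S W_p^p(B^v_\#\mu,B^v_\#\nu)\,d\sigma(v).$$
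The Euclidean $SW_p$ uses $\langle k,v\rangle$ instead. The inequality $|P^v(x)|\ge t$ confines $v$ to two caps of radius $2e^{-t}$, so
$$\sigma\{v:|P^v(x)|\ge t\}\le Ce^{-nt}\qquad(x\in\mathbb H^d,\ t\ge0).\tag{1}$$
In particular $GHSW_p$ is bounded.

### 2.2 Harmonic Analysis

**Isometries.** An isometry $\gamma$ acts on $S$. The function $B^{\gamma v}\circ\gamma-B^v$ is constant, and $\gamma_\#\sigma$ has density $\Pi(\gamma o,\cdot)$, where $\Pi(x,v)=e^{-nB^v(x)}$ is the Poisson kernel.

**Fourier transform.** For smooth compactly supported $\Phi$, put $\tilde\Phi(\tau,v)=\int\Phi\, e^{(i\tau-n/2)B^v}d\mathrm{vol}$. The inversion and Plancherel formulas (Helgason, 2008, Chapter III, §1) are
$$\Phi(x)=\int_S\!\int_{\mathbb R}\tilde\Phi(\tau,v)e^{-(i\tau+n/2)B^v(x)}\mathfrak p(\tau)\,d\tau\,d\sigma,\qquad\|\Phi\|_2^2=\int_S\!\int_{\mathbb R}|\tilde\Phi|^2\mathfrak p\,d\tau\,d\sigma.\tag{2}$$
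Up to a positive constant, $\mathfrak p(\tau)$ is $\prod_{l=0}^{n/2-1}(\tau^2+l^2)$ for even $n$, and $\tau\tanh(\pi\tau)\prod_{l=0}^{(n-3)/2}(\tau^2+(l+\frac12)^2)$ for odd $n$. By approximation, (2) holds on $C_c^N$ for large $N$.

## 3 Comparing the Two Discrepancies

We start with the whole space, then describe the examples that limit the exponent, and end with bounded sets. Appendix A contains the proofs.

### 3.1 On the Whole Space

Call $\kappa>0$ *admissible* if there is a constant $C=C(d,p,\kappa)$ such that
$$GHSW_p(\mu,\nu)\le C\,HHSW_p(\mu,\nu)^\kappa\qquad\text{for all }\mu,\nu\in\mathcal P_p(\mathbb H^d).$$
Let $\kappa(d,p)$ be the supremum of the admissible exponents. Since $GHSW_p$ is bounded, every smaller positive exponent is admissible.

**Theorem 3.1 (Global comparison).** *Let $p\ge1$ and $d_p=\max(p+2,\ 2p^2-3p+2)$.*

1. *If $d\ge d_p$, then $\kappa(d,p)=\dfrac p{p+d-2}$. This exponent is itself admissible when $d>d_p$.*
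2. *If $p\ge2$ and $d\le2p$, then $\kappa(d,p)=\dfrac1p$.*
3. *If $p>2$ and $2p<d<d_p$, then $\dfrac{2p+d-2}{2p(d-1)}\le\kappa(d,p)\le\dfrac{2p+d-2}{2p(d-2)+2}$.*
4. *If $p<2$ and $d<p+2$, then $\dfrac12\le\kappa(d,p)\le\min\Big(\dfrac1p,\dfrac p{p+d-2}\Big)$.*

For the two usual orders, this gives
$$\kappa(d,2)=\min\Big(\frac12,\frac2d\Big)\quad(d\ge2),\qquad\kappa(d,1)=\frac1{d-1}\quad(d\ge3).$$

Item 3 describes a distinct regime. For $p\ge3$ and $2p+2\le d\le d_p-2$, its upper bound is strictly below both $1/p$ and $p/(p+d-2)$. Its two bounds differ by a factor of at most $(d-1)/(d-2)$.

No reverse inequality holds. For Dirac masses at $\exp_o(Re_1)$ and $\exp_o(2Re_1)$, we have $HHSW_p\to\infty$ as $R\to\infty$, while $GHSW_p\to0$ by dominated convergence.

To prove the theorem, we bound GHSW using oscillating test functions, and rewrite these as averages of Lipschitz functions of $B^v$. A test function of frequency $\lambda$ is cut into unit hyperbolic balls up to distance $\log\lambda$, and into caps reaching the ideal boundary beyond that distance. On the balls, the curvature of horospheres produces cancellation. The caps need an inversion formula valid up to infinity (Lemma A.4).

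### 3.2 Behaviour at Infinity

For a probability $\alpha$ on $S$, let $\alpha_R$ be the law of $\exp_o(\rho\theta)$, where $\theta\sim\alpha$ and $\rho$ is independent and uniform on $[R,2R]$.

**Proposition 3.2 (Logarithmic potential).** *Let $\alpha,\beta$ be probabilities on $S$, and let $U(v)=\int\log(1-\langle\theta,v\rangle)\,d(\alpha-\beta)(\theta)$. Then*
$$\lim_{R\to\infty}HHSW_p(\alpha_R,\beta_R)=\|U\|_{L^p(\sigma)},\qquad\liminf_{R\to\infty}GHSW_p(\alpha_R,\beta_R)\ge SW_p(\alpha,\beta).$$

Radial spreading thus leaves HHSW with only the mean of each slice, while GHSW still sees whole projected laws. Also $W_p(\alpha_R,\beta_R)\to\infty$ when $\alpha\ne\beta$, because distinct rays diverge.

**Proposition 3.3 (Two boundary examples).** *For all large integers $m$, there are pairs $(\alpha,\beta)$ with the following properties, with constants independent of $m$.*

1. *$SW_p(\alpha,\beta)\gtrsim m^{-1}$ and $\|U\|_p\lesssim m^{-1-(d-2)/p}$.*
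2. *For $d\ge3$: $SW_p(\alpha,\beta)\gtrsim m^{-1-(d-2)/(2p)}$ and $\|U\|_p\lesssim m^{-(d-2)-1/p}$.*

The first pair oscillates along a great circle, and the second across a thin equatorial band.

### 3.3 On Bounded Sets

**Theorem 3.4 (Comparison on a ball).** *Let $p\ge2$ and $R>0$. There is $C=C(d,p,R)$ such that, for all probabilities $\mu,\nu$ on the hyperbolic ball $B(o,R)$,*
$$GHSW_p(\mu,\nu)\le C\,HHSW_p(\mu,\nu)^{1/p},\qquad HHSW_p(\mu,\nu)\le C\,GHSW_p(\mu,\nu)^{1/p}.$$
*For every $p\ge1$ and $R>0$, neither inequality holds with an exponent larger than $1/p$.*

On $B(o,R)$, $GHSW_p$ is bi-Lipschitz equivalent to $SW_p$ in Klein coordinates. The best bound through the Wasserstein distance is therefore $HHSW_2\le W_2\lesssim GHSW_2^{2/(d+2)}$ for $d\ge3$ (Zighem, 2026). Theorem 3.4 replaces $2/(d+2)$ by $1/2$.

## 4 Conclusion and Discussion

A small horospherical loss guarantees a small geodesic loss wherever the data lie, whereas the converse needs some confinement of the data. For $p=2$, the optimal exponents are now known in every dimension, both globally and on balls.

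We have not closed the gaps in items 3 and 4 of Theorem 3.1. We have also not decided whether the supremum is attained in item 2 or when $d=d_p$, nor found the optimal exponents on balls for $p<2$. Our constants depend on the dimension. It would be interesting to study the same comparison on the other Cartan–Hadamard manifolds considered by Bonet et al. (2025).

## A Proofs

Both discrepancies satisfy the triangle inequality and are at most $W_p$. By density, we may therefore assume that $\mu$ and $\nu$ are compactly supported.

We fix an integer $N$, large in terms of $d$ and $p$. Implicit constants may depend on $d$, on the orders $p,r$, and on a fixed radius $R$ where one is specified. Norms on $\mathbb K$ are Euclidean. On a fixed hyperbolic ball, they are equivalent to the hyperbolic ones.

### A.1 Reduction to Test Functions

Let $\phi,w$ be compactly supported $C^N$ orthonormal scaling and wavelet functions, with $w$ orthogonal to polynomials of degree less than $N$ (Daubechies, 1992). The associated expansion of a continuous function converges locally uniformly.

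The next lemma is a version on the whole line of the multiscale bound of Zighem (2026, Theorem 1.3). The test function in its proof follows the idea behind Rio's (2009) comparison of Wasserstein and Zolotarev distances.

**Lemma A.1.** *For compactly supported probabilities $\alpha,\beta$ on $\mathbb R$,*
$$W_p^p(\alpha,\beta)\lesssim\sum_{m\in\mathbb Z}(1+|m|)^p\Big|\int\phi(t-m)\,d(\alpha-\beta)\Big|+\sum_{j\ge0}2^{-jp}\sum_{m\in\mathbb Z}\Big|\int w(2^jt-m)\,d(\alpha-\beta)\Big|.$$

*Proof.* Let $X,Y$ be the quantile functions. Let $O_+$ be the union of the intervals $(X(u),Y(u))$ with $X(u)<Y(u)$, and define $O_-$ by exchanging $X$ and $Y$. These bounded open sets are disjoint, since $X$ and $Y$ are nondecreasing.

On each component $(a,b)$ of $O_\pm\setminus\{0\}$, put
$$h(t)=\pm\Big(\frac{(t-a)(b-t)}{b-a}\Big)^{p-1}.$$
Put $h=0$ on the remaining closed set $Z$, and let $f(t)=\int_0^th$. Then $|f(t)|\le|t|^p$. Outside $Z$, we have $|h|\asymp\operatorname{dist}(\cdot,Z)^{p-1}$ and $|f^{(N)}|\lesssim\operatorname{dist}(\cdot,Z)^{p-N}$.

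The open interval between $X(u)$ and $Y(u)$ meets $Z$ at most at $0$. Hence $f(Y)-f(X)\gtrsim|Y-X|^p$, and $W_p^p\lesssim\int f\,d(\beta-\alpha)$.

On any interval of length $\varepsilon$, $f$ is within $O(\varepsilon^p)$ of a polynomial of degree less than $N$. Indeed, we can use a constant if the interval is within $\varepsilon$ of $Z$, and Taylor's formula otherwise. So the coefficient of $w(2^jt-m)$ in $f$ is $O(2^{-jp})$. That of $\phi(t-m)$ is $O((1+|m|)^p)$. Integrating the expansion concludes the proof. ∎

Let $j,T\ge0$ be integers and $\lambda=2^j$. A *$(\lambda,T)$-profile* is a $C^N$ function $\psi$ supported in $[T-C_0,T+C_0]$ with $\|\psi^{(l)}\|_\infty\le C_0\lambda^l$ for $0\le l\le N$. When $\lambda>1$, we require the same for $-N\le l<0$, where $\psi^{(l)}$ denotes an iterated primitive supported in that interval. By interpolation,
$$\|\psi\|_{H^s(\mathbb R)}\lesssim\lambda^s\qquad(|s|\le N).\tag{3}$$

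For a suitable fixed $C_0$, every sum $\sum_{T\le m/\lambda<T+1}\pm w(\lambda t-m)$ is such a profile, and so is $\pm\phi(t-T)$ when $\lambda=1$. The same holds with the reflections of $w$ and $\phi$.

Let $A_{j,T}$ be the supremum of $|\int\Phi\,d(\mu-\nu)|$ over the functions
$$\Phi(x)=\int_S\psi_v(P^v(x))\,d\sigma(v),\tag{4}$$
where $(\psi_v)$ is a measurable family of $(2^j,T)$-profiles. Apply Lemma A.1 to each slice, choose signs to remove the absolute values, and use $P^{-v}=-P^v$ for negative $m$. Together with (1), this gives
$$GHSW_p^p(\mu,\nu)\lesssim\sum_{j,T\ge0}(1+T)^p2^{-jp}A_{j,T},\qquad A_{j,T}\lesssim e^{-nT}.\tag{5}$$

### A.2 Horospherical Representation of Test Functions

Put $D(v)=W_1(B^v_\#\mu,B^v_\#\nu)$, so that $\|D\|_{L^r(\sigma)}\le HHSW_r(\mu,\nu)$. We say that a function $L\ge0$ on $S$ *controls* $\Phi$ if, for all compactly supported probabilities $\mu,\nu$,
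$$\Big|\int\Phi\,d(\mu-\nu)\Big|\le\int_SLD\,d\sigma .$$
For example, $L(v)=\operatorname{Lip}(g_v)$ controls $\int g_v(B^v)\,d\sigma(v)$.

A *layer at scale* $\ell\in(0,1]$ is a family of isometries $\gamma_Q$ such that the points $\gamma_Qo$ lie at distance $\log(1/\ell)+O(1)$ from $o$, with $O(1)$ of them in each unit ball. By volume comparison, it has $O(\ell^{-n})$ members.

**Lemma A.2 (Summing a layer).** *Suppose that $L_Q$ controls $\Phi_Q\circ\gamma_Q$ for each member of a layer. Then $\sum_Q\Phi_Q$ is controlled by a function $L$ with*
$$\|L\|_q\lesssim\ell^{-n}\Big(\ell^n\sum_Q\|L_Q\|_q^q\Big)^{1/q}\quad(1\le q<\infty),\qquad\|L\|_\infty\lesssim\ell^{-n}\max_Q\|L_Q\|_\infty .$$

*Proof.* The distance $W_1$ is translation invariant. By Section 2.2, we can thus take $L(v)=\sum_QL_Q(\gamma_Q^{-1}v)\Pi(\gamma_Qo,v)$.

The function $\Pi(\cdot,v)$ varies by a bounded factor on unit balls and has mean one on spheres centred at $o$. Comparing the sum with an integral over a shell gives $\sum_Q\Pi(\gamma_Qo,v)\lesssim\ell^{-n}$. This proves the case $q=\infty$. For finite $q$, Hölder's inequality gives
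$$L(v)^q\lesssim\ell^{-n(q-1)}\sum_QL_Q(\gamma_Q^{-1}v)^q\,\Pi(\gamma_Qo,v),$$
and we integrate in $v$. ∎

We now use the upper half-space model $\{(y,z):y\in\mathbb R^n,\ z>0\}$, with $o=(0,1)$. Consider a geodesic at distance $\operatorname{arccosh}(1/\varepsilon)$ from $o$. Up to an isometry fixing $o$, the coordinate of the projection onto it is a constant plus $\varepsilon F_{a,\varepsilon}$, where
$$F_{a,\varepsilon}(y,z)=\frac1{2\varepsilon}\log\big(|a+\varepsilon y|^2+\varepsilon^2z^2\big),\qquad|a|^2+\varepsilon^2=1.\tag{6}$$
This family extends smoothly to $\varepsilon=0$ by $F_{a,0}=a\cdot y$. Let $\mathcal F$ consist of these functions composed with the isometries fixing $o$. It is compact in $C^\infty_{\rm loc}$. Its members have nonvanishing gradients and totally geodesic level sets.

Set $M=2d$ and $[\Phi]_\Lambda=\|\Phi\|_2+\Lambda^{-M}\|\Phi\|_{H^M}$.

**Lemma A.3 (Interior pieces).** *Every $\Phi\in C_c^N(B(o,R))$ is controlled by a function $L$ with the following properties for $\Lambda\ge1$.*

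1. *$\|L\|_2\lesssim\Lambda^{(n+3)/2}[\Phi]_\Lambda$.*
2. *Suppose $\Phi$ is an integral, of total mass $O(1)$, of functions $\chi\,\psi(\Lambda F)$. Here $F\in\mathcal F$, $\chi\in C_c^N(B(o,R))$ has norm $O(1)$, and $\psi$ and its derivatives and primitives up to order $N$ are $O(1)$. Then $\|L\|_\infty\lesssim\Lambda^{1+n/2}$.*

*Proof.* Formula (2) writes $\Phi=\int g_v(B^v)\,d\sigma$, and we take $L(v)=\sup_{\mathbb R}|g_v'|$.

In half-space coordinates with $v$ at infinity, $B^v=-\log z$. Put $\mathcal R_v\Phi(b)=\int\Phi(y,e^{-b})\,dy$. This function is supported in $[-R,R]$, and
$$\tilde\Phi(\tau,v)=\int e^{i\tau b}e^{nb/2}\,\mathcal R_v\Phi(b)\,db.$$
The function $(i\tau+n/2)\mathfrak p(\tau)$ has no pole in the strip $0\le\operatorname{Im}\tau\le n/2$. We can therefore shift the contour in the formula for $g_v'$ to the upper edge of this strip:
$$g_v'(b)=\int_{\mathbb R}\mathfrak q(\tau)e^{-i\tau b}\Big(\int e^{i\tau b'}\mathcal R_v\Phi(b')\,db'\Big)d\tau,\qquad\mathfrak q(\tau)=-i\tau\,\mathfrak p(\tau+in/2).\tag{7}$$
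Here $\mathfrak q$ is either a polynomial of degree $n+1$, or $\tau\coth(\pi\tau)$ times a polynomial of degree $n$. In both cases it is a smooth symbol of order $n+1$.

*Item 1.* For $|\tau|\ge1$ we have $\mathfrak p\asymp|\tau|^n$, and for $|\tau|\le1$ we have $|\tilde\Phi|\lesssim\|\Phi\|_2$. The Laplacian multiplies $\tilde\Phi$ by $-(\tau^2+n^2/4)$. Plancherel's formula therefore gives
$$\int_S\|\mathcal R_v\Phi\|_{H^{l+n/2}}^2\,d\sigma\lesssim\|\Phi\|_{H^l}^2\qquad(l=0,M).\tag{8}$$
Split (7) at $|\tau|=\Lambda$ and apply Cauchy–Schwarz:
$$L(v)\lesssim\Lambda^{(n+3)/2}\big(\|\mathcal R_v\Phi\|_{H^{n/2}}+\Lambda^{-M}\|\mathcal R_v\Phi\|_{H^{M+n/2}}\big).$$
Item 1 follows from (8).

*Item 2.* The part of $\mathfrak q$ at frequency $2^i$ has a kernel of $L^1$ norm $O(2^{i(n+1)})$. Summing below and above $\Lambda$ gives
$$L(v)\lesssim\Lambda^{n+1}\big(\|\mathcal R_v\Phi\|_\infty+\Lambda^{-M}\|\partial_b^M\mathcal R_v\Phi\|_\infty\big).$$
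After differentiating under the integral, it suffices to show
$$\Big|\int_{\mathbb R^n}\chi_1\,\psi^{(l)}(\Lambda f)\,dy\Big|\lesssim\Lambda^{-n/2}\qquad(0\le l\le M).$$
Here $f=F(\cdot,e^{-b})$ with $|b|\le R$, and $\chi_1$ has bounded support and bounded $C^n$ norm.

At a critical point of $f$, the horosphere is tangent to a totally geodesic level set of $F$. The Riemannian Hessian of $F$ vanishes on their common tangent space, and the horosphere has principal curvatures one. The Hessian of $f$ is thus $\pm|\operatorname{grad}F|$ times the induced metric, which is nondegenerate. By compactness of $\mathcal F$ and the inverse function theorem, the part of $\operatorname{supp}\chi_1$ where $|\nabla f|\le t$ has measure $O(t^n)$, uniformly.

The region $|\nabla f|\lesssim\Lambda^{-1/2}$ therefore contributes $O(\Lambda^{-n/2})$. Cut the rest smoothly into dyadic regions $|\nabla f|\asymp t$. On each, integrate by parts $n$ times along $\nabla f/|\nabla f|^2$, using the bounded primitives of $\psi^{(l)}$. Each step gains a factor $O((\Lambda t^2)^{-1})$. The region thus contributes $O(t^n(\Lambda t^2)^{-n})$, and these bounds sum to $O(\Lambda^{-n/2})$. ∎

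The next lemma treats functions that need not vanish at infinity.

**Lemma A.4 (Boundary pieces).** *There is $N_0=N_0(d)$ such that every $\Phi\in C^{N_0}(\overline{\mathbb K})$ is controlled by the constant $C\|\Phi\|_{C^{N_0}(\overline{\mathbb K})}$.*

*Proof.* Normalize the norm to one. By a partition of unity and a rotation, we may assume that $\Phi$ vanishes on a fixed neighbourhood of $e_d$. Pass to the half-space through
$$k=\frac{(2y,\ |y|^2+z^2-1)}{|y|^2+z^2+1}.$$
This formula makes $\Phi$ a $C^{N_0}$ function of $(y,z)\in\mathbb R^{n+1}$, with bounded norm and support. Ideal points become $v\in\mathbb R^n$, and
$$d\sigma=c(1+|v|^2)^{-n}dv,\qquad B^v=\log u_v-\log(1+|v|^2),\qquad u_v=\frac{|y-v|^2+z^2}z .$$
It is thus enough to approximate $\Phi$, locally uniformly on $\{z>0\}$, by functions $\int g(u_v,v)\,dv$ satisfying, with a uniform constant,
$$\sup_{u>0}|u\,\partial_ug(u,v)|\lesssim(1+|v|)^{-2n}.\tag{9}$$

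*Construction.* We use the Gaussian integral
$$a^{n/2}\int_{\mathbb R^n}e^{i\xi\cdot v}e^{-au_v}dv=(\pi z)^{n/2}e^{i\xi\cdot y}e^{-z(a+|\xi|^2/(4a))}\qquad(\operatorname{Re}a>0).\tag{10}$$
A smooth cutoff in the frequency $\xi$ dual to $y$ splits $\Phi$ into two parts, with $|\xi|\le3$ and $|\xi|\ge2$ respectively. Set $h=4$ for the first part and $h=1$ for the second, so that $\big||\xi|-h\big|\ge1$ in both. Fourier inversion of $e^{hz}\Phi$ writes each part as
$$\iint m(\xi,\eta)e^{i\xi\cdot y}e^{-z(h+i\eta)}d\xi\,d\eta,\qquad|\partial_\xi^\beta m|\lesssim E^{-N_0},\quad E=1+|\xi|+|\eta|.\tag{11}$$
Here and below, $|\beta|\le2n+1$.

For $\eta\ne0$ and $s\ge0$, define, with principal branches,
$$\omega=e^{i\operatorname{sign}(\eta)\pi/4},\quad\zeta=h+i\eta+\omega s,\quad\varrho=\sqrt{\zeta^2-|\xi|^2},\quad a=\frac{|\xi|^2}{2(\zeta+\varrho)}.$$
For $\xi\ne0$, we have $\operatorname{Re}a>0$ and $a+|\xi|^2/(4a)=\zeta$. For finite $K$, set
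$$g_K(u,v)=\iint\!\int_0^K\frac{m(\xi,\eta)\,\omega^{n/2}}{\pi^{n/2}\Gamma(n/2)}\,a^{n/2}e^{-au}e^{i\xi\cdot v}s^{n/2-1}\,ds\,d\xi\,d\eta .$$
By (10), $\int g_K(u_v,v)\,dv$ equals the integral in (11) with the additional factor
$$\frac{(\omega z)^{n/2}}{\Gamma(n/2)}\int_0^Ke^{-z\omega s}s^{n/2-1}ds .$$
This factor tends to one as $K\to\infty$, locally uniformly in $z>0$. Fubini's theorem applies because $|a|/\operatorname{Re}a\lesssim E^2$, as we now check.

*Estimates.* The number $\zeta-h$ lies in the sector $|\operatorname{Im}|\ge|\operatorname{Re}|$, so $\big|\zeta-|\xi|\big|\ge1/\sqrt2$. Hence $|\varrho|\gtrsim1$, and the $\xi$-derivatives of $\varrho$ of positive order are $O(E^C)$. Here $C$ denotes exponents depending only on $n$. Moreover,
$$1+s\lesssim\operatorname{Re}(\zeta+\varrho)\le|\zeta+\varrho|\lesssim E(1+s).$$
With $t=|\xi|^2/(1+s)$, it follows that
$$E^{-2}t\lesssim\operatorname{Re}a\le|a|\lesssim t,\qquad|\partial_\xi^\beta a|\lesssim E^C|\xi|^{-|\beta|}t.$$
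The chain rule then gives
$$\big|\partial_\xi^\beta\big(a^{n/2}\,au\,e^{-au}\big)\big|\lesssim E^C|\xi|^{n-|\beta|}(1+s)^{-n/2}\;tu\,e^{-ctu/E^2}.$$
The integral of the right side against $s^{n/2-1}ds$ is $O(E^C|\xi|^{n-|\beta|})$, uniformly in $u$. For $s\le1$, this holds because $tu\,e^{-ctu/E^2}\lesssim E^2$. For $s\ge1$, it holds because $ds/s\lesssim|dt|/t$.

For $N_0$ large, we conclude that $u\,\partial_ug_K=\int e^{i\xi\cdot v}J(\xi)\,d\xi$, where, uniformly in $u$ and $K$,
$$|\partial^\beta J(\xi)|\lesssim|\xi|^{n-|\beta|}(1+|\xi|)^{-2n-1}.$$
Decompose into annuli $|\xi|\asymp2^l$ and integrate by parts. This yields
$$|u\,\partial_ug_K|\lesssim\sum_{l\in\mathbb Z}2^{2nl}(1+2^l)^{-2n-1}(1+2^l|v|)^{-2n-1}\lesssim(1+|v|)^{-2n},$$
which is (9). ∎

### A.3 The Estimate at One Frequency

**Cap coordinates.** For $\theta\in S$ and $0<\ell\le1$, let $\gamma_{\theta,\ell}$ be the translation along $\exp_o(\mathbb R\theta)$ that sends $o$ to $\exp_o(\log(1/\ell)\theta)$. Rotate so that $\theta=e_d$, and put $X(k)=(k'/\ell,\ (1-k_d)/\ell^2)$, where $k=(k',k_d)$. The formula for a Lorentz boost gives
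$$X(\gamma_{\theta,\ell}k)=\frac{2(k',\,1-k_d)}{1+k_d+\ell^2(1-k_d)}.\tag{12}$$
The denominator is bounded below on $B(o,2)$. It is also bounded below on any part of $\overline{\mathbb K}$ where the last coordinate of (12) is $O(1)$. On such sets, the map (12) has bounded derivatives and Jacobian of modulus $\asymp1$, uniformly in $\ell$.

We also use the identities
$$2(1-\langle k,v\rangle)=|k-v|^2+1-|k|^2,\qquad\cosh\operatorname{dist}(\exp_oT\theta,\exp_oTv)=1+\tfrac12\sinh^2T\,|\theta-v|^2.\tag{13}$$
By the second, the maps $\gamma_{\theta,\ell}$ form a layer when $\theta$ ranges over an $\ell/2$-separated set.

**Proposition A.5.** *Let $r\ge1$ have conjugate exponent $q$. Put $s_r=1+(d-2)/r$, $\lambda=2^j$ and $\mathcal E=e^{nT}HHSW_r(\mu,\nu)$. Then*
$$e^{nT}A_{j,T}\lesssim\begin{cases}\lambda^{s_r}\mathcal E&\text{if }r\le2\text{ and }d>r+2,\\ (1+j)\lambda^2\mathcal E&\text{if }r\le2\text{ and }d\le r+2,\\ (\lambda^{s_r}\mathcal E)^{q/2}&\text{if }2<r<d/2.\end{cases}$$

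*Proof.* Let $\Phi$ be as in (4).

**Step 1: recentring.** Put $\ell=e^{-T}$. Choose a maximal $\ell/2$-separated set of points $\theta\in S$, and a Borel partition of $S$ into sets $S_\theta$ lying within $\ell/2$ of $\theta$. Write
$$\Phi=\ell^n\sum_\theta\Phi_\theta,\qquad\Phi_\theta=\ell^{-n}\int_{S_\theta}\psi_v(P^v)\,d\sigma(v).$$
If $\psi_v(P^v(k))\ne0$, then $1-\langle k,v\rangle\lesssim\ell^2$. By (13), the support of $\Phi_\theta$ satisfies $|k-\theta|\lesssim\ell$ and $1-|k|^2\lesssim\ell^2$. These supports therefore have bounded overlap, and the corresponding coordinate $X$ is bounded on each.

Fix $\theta=e_d$ and let $\Psi=\Phi_\theta\circ\gamma_{\theta,\ell}$. We claim that
$$\|\Psi\|_{C^l(\overline{\mathbb K})}\lesssim\lambda^l,\qquad\|\Psi\|_{H^l(\mathbb K)}\lesssim\lambda^{l-n/2}\qquad(0\le l\le N).\tag{14}$$
For $v\in S_\theta$, put $\eta=-v'/(\ell v_d)$. Then $|\eta|\le1$, $\ell^{-n}d\sigma\asymp d\eta$, and
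$$\frac2{e^{2(P^v-T)}+\ell^2}=\frac{1-\langle k,v\rangle}{\ell^2}=\frac{1-v_d}{\ell^2}+v_d(X_d+\eta\cdot X').$$
Near the support of $\psi_v$, the variables $P^v-T$ and $X_d+\eta\cdot X'$ are thus related by a uniformly smooth diffeomorphism. Consequently
$$\Phi_\theta=\int_{|\eta|\le1}f_\eta(X_d+\eta\cdot X')\,d\eta,$$
where $f_\eta$ satisfies (3) and $\|f_\eta\|_{C^l}\lesssim\lambda^l$. This gives the first bound of (14) in the variable $X$.

For the second bound, split $f_\eta$ at frequency $|\tau|=1$. By (3) with $s=-N$, the low part and its derivatives are $O(\lambda^{-N})$. For the high part, apply Plancherel's formula in $\mathbb R^d$ with the change of variables $(\tau,\eta)\mapsto(\tau\eta,\tau)$, whose Jacobian is $|\tau|^n$. The squared $H^l(\mathbb R^d)$ norm of this part of $\Phi_\theta$ is at most a constant times
$$\int_{|\eta|\le1}\int_{|\tau|\ge1}|\tau|^{2l-n}|\hat f_\eta(\tau)|^2d\tau\,d\eta\lesssim\lambda^{2l-n}.$$
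The change of variables (12) now gives (14).

**Step 2: cutting into pieces.** We write $\Psi=\sum_Q\Psi_Q$ using a partition of unity with bounded overlap. There will be an interior layer at scale $\delta=\Lambda/\lambda$ for each $\Lambda\in\{1,2,4,\dots,\lambda\}$, and one boundary layer with $\Lambda=1$ and $\delta=1/\lambda$. For each piece, we find a number $a_Q$ and a function $L_Q$ controlling $\Psi_Q\circ\gamma_Q$, such that in each layer
$$\|\Psi_Q\|_\infty\lesssim a_Q,\quad\|L_Q\|_2\lesssim\Lambda a_Q,\quad\|L_Q\|_\infty\lesssim\Lambda^{1+n/2},\quad\delta^n\sum_Qa_Q^2\lesssim\Lambda^{n+1}\lambda^{1-n}.\tag{15}$$
Let $\chi_\partial=\chi_0(\lambda^2(1-|k|^2))$, where $\chi_0$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty)$.

*Boundary pieces.* Take a maximal $1/\lambda$-separated set of points $\theta_Q\in S$. Split $\chi_\partial\Psi$ by a Euclidean partition of unity at scale $1/\lambda$, subordinate to the sets $V_Q=\{k\in\overline{\mathbb K}:|k-\theta_Q|<4/\lambda\}$. Put
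$$\gamma_Q=\gamma_{\theta_Q,1/\lambda},\qquad a_Q=\max_{l\le N_0}\lambda^{-l}\sup_{V_Q}|\nabla^l\Psi|\lesssim1.$$
In the cap coordinates of $(\theta_Q,1/\lambda)$, the piece has bounded support by (13). Also $\lambda^2(1-|k|^2)=2X_d-|X'|^2-\lambda^{-2}X_d^2$, so $\chi_\partial$ has bounded derivatives there. Hence (12) gives $\|\Psi_Q\circ\gamma_Q\|_{C^{N_0}}\lesssim a_Q$, and Lemma A.4 gives $L_Q=Ca_Q$.

The convex sets $\lambda V_Q$ have diameter and inradius $\asymp1$. Sobolev embedding on them, followed by (14), yields
$$\sum_Qa_Q^2\lesssim\lambda^d\sum_{l\le N_0+d}\lambda^{-2l}\|\Psi\|_{H^l}^2\lesssim\lambda .$$
This proves (15) for the boundary layer. If $\lambda=1$, there are no other pieces.

*Interior pieces.* The function $1-\chi_\partial$ is supported in the ball $\cosh\operatorname{dist}(o,\cdot)\le\lambda$. Its covariant derivatives are bounded, because $1-|k|^2=x_0^{-2}$ and the covariant derivatives of $x_0$ are $O(x_0)$.

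Take a maximal 1-separated set of points $x_Q$ in this ball. Split $(1-\chi_\partial)\Psi$ by a uniformly smooth partition of unity subordinate to the balls $B(x_Q,2)$. Assign $Q$ to the layer for which $\delta/2<1/\cosh\operatorname{dist}(o,x_Q)\le\delta$. Let $\gamma_Q$ be the translation from $o$ to $x_Q$, and put
$$a_Q=\Lambda^{(n+1)/2}[\Psi_Q\circ\gamma_Q]_\Lambda .$$
The first bound in (15) is Sobolev's inequality at scale $1/\Lambda$. The second is item 1 of Lemma A.3.

For the third, note that $P^v\circ\gamma_{\theta,\ell}$ is the coordinate of the projection onto a geodesic $\Gamma$. By (13), the points of $\Gamma$ with coordinate $T+O(1)$ lie within $O(1)$ of $o$. So if $\psi_v(P^v\circ\gamma_{\theta,\ell})$ is not identically zero on $B(x_Q,2)$, then
$$\operatorname{dist}(x_Q,\Gamma)=\operatorname{dist}(x_Q,o)+O(1).$$
By (6), composing this function with $\gamma_Q$ gives $\psi_v(t_0+\varepsilon F)$, with $F\in\mathcal F$ and $\lambda\varepsilon\asymp\lambda\delta=\Lambda$. Item 2 of Lemma A.3 therefore applies.

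For the fourth, (12) shows that on $B(o,2)$ the Euclidean derivatives of $\gamma_Q$ of positive order are $O(\delta)$, and that its Jacobian is $\asymp\delta^{n+2}$. The balls of the layer lie in a shell $\Omega=\{1-|k|\le C\delta^2\}$. Hence
$$\sum_Q[\Psi_Q\circ\gamma_Q]_\Lambda^2\lesssim\delta^{-n-2}\sum_{l\le M}\lambda^{-2l}\int_\Omega|\nabla^l\Psi|^2dk .$$
Integrating the trace inequality over concentric spheres gives $\int_\Omega|f|^2\lesssim\delta^2\|f\|_{L^2(\mathbb K)}\|f\|_{H^1(\mathbb K)}$. By (14), the right side above is then $O(\delta^{-n}\lambda^{1-n})$. This completes the proof of (15).

**Step 3: summation.** We use $s_r=n-(n-1)/q$ and $\delta^{-n}=\lambda^n\Lambda^{-n}$.

Suppose first that $r\le2$. Then $q\ge2$ and $\|L_Q\|_q\le\|L_Q\|_\infty^{1-2/q}\|L_Q\|_2^{2/q}$. By (15) and Lemma A.2, the sum over one layer is controlled by a function of $L^q$ norm
$$\lesssim\lambda^n\Lambda^{-n}\,\Lambda^{(1+n/2)(1-2/q)}\big(\Lambda^{n+3}\lambda^{1-n}\big)^{1/q}=\lambda^{s_r}\Lambda^{e_r},\qquad e_r=1-\frac n2+\frac1q .$$
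If $d>r+2$, then either $d\ge5$, or $d=4$ and $q>2$. In both cases $e_r<0$, and the layers sum to $O(\lambda^{s_r})$.

If $d\le r+2$, then either $n\le2$, or $n=3$ and $q=2$. In both cases $s_r\le2$ and $s_r+e_r\le2$, and the layers sum to $O((1+j)\lambda^2)$.

A second application of Lemma A.2, to $\Phi=\ell^n\sum_\theta\Phi_\theta$, gives the same bounds for $\Phi$. Hölder's inequality against $D$ proves the first two cases.

Suppose now that $2<r<d/2$, so that $q<2$, and fix $\varepsilon>0$. By bounded overlap, the pieces with $a_Q\le\varepsilon$ contribute $O(e^{-nT}\varepsilon)$ to $\Phi$ in the uniform norm. The other pieces satisfy $\|L_Q\|_q^q\lesssim\Lambda^q\varepsilon^{q-2}a_Q^2$. Their sum over one layer is thus controlled by a function of $L^q$ norm
$$\lesssim\lambda^n\Lambda^{1-n}\varepsilon^{1-2/q}\big(\Lambda^{n+1}\lambda^{1-n}\big)^{1/q}=\lambda^{s_r}\varepsilon^{1-2/q}\Lambda^{2-d/r}.$$
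This is summable in $\Lambda$. Summing over $\theta$ as before gives
$$e^{nT}A_{j,T}\lesssim\varepsilon+\varepsilon^{1-2/q}\lambda^{s_r}\mathcal E .$$
Optimizing in $\varepsilon$ proves the third case. ∎

### A.4 Proof of Theorem 3.1

**Upper bounds on $\kappa$.** Propositions 3.2 and 3.3 give
$$\kappa(d,p)\le\frac p{p+d-2},\qquad\text{and}\qquad\kappa(d,p)\le\frac{2p+d-2}{2p(d-2)+2}\quad\text{for }d\ge3.$$
The last assertion of Theorem 3.4 gives $\kappa(d,p)\le1/p$. These three statements are proved below without using Theorem 3.1.

**Lower bounds on $\kappa$.** Suppose that $e^{nT}A_{j,T}\lesssim2^{jb}(e^{nT}HHSW_p)^\vartheta$ for some $b>p$ and $0<\vartheta\le1$. For every $y\ge0$, we have $\sum_j2^{-jp}\min(1,2^{jb}y)\lesssim y^{p/b}$. So (5) gives
$$GHSW_p^p\lesssim\sum_T(1+T)^pe^{-nT(1-\vartheta p/b)}HHSW_p^{\vartheta p/b}\lesssim HHSW_p^{\vartheta p/b}.$$
Thus $\vartheta/b$ is admissible. If $b\le p$, or if the hypothesis has an extra factor $1+j$, we replace $b$ by a number slightly larger than $\max(b,p)$. In all cases,
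$$\kappa(d,p)\ge\vartheta/\max(b,p).$$

We now apply Proposition A.5 with some $r\le p$, using $HHSW_r\le HHSW_p$.

- If $p\le2$ and $d>p+2$, take $r=p$. Then $\vartheta=1$ and $b=s_p>2\ge p$, so $1/s_p=p/(p+d-2)$ is admissible.
- If $p\le2$ and $d\le p+2$, take $r=p$ to get $\kappa\ge1/2$. This proves item 4, and item 1 when $d=p+2$.
- If $p>2$ and $d\ge d_p$, then $d>2p$, and we take $r=p$. Now $\vartheta=p/(2p-2)$ and $b=(p+d-2)/(2p-2)$. We have $b\ge p$, strictly when $d>d_p$, and $\vartheta/b=p/(p+d-2)$. This completes item 1.
- If $p\ge2$ and $d\le2p$, take $r=2$. Then $\vartheta=1$ and $b=\max(2,d/2)\le p$, which proves item 2.
- If $p>2$ and $2p<d<d_p$, put $\vartheta=(2p+d-2)/(2d-2)$. The assumptions on $d$ say exactly that $p/(2p-2)<\vartheta<1$. So $q=2\vartheta$ is conjugate to some $r\in(2,p)$. For this $r$, $b=s_r\vartheta=n\vartheta-(n-1)/2=p$, and $\kappa\ge\vartheta/p$. This proves item 3. ∎

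### A.5 Proof of Proposition 3.2

Since $\tanh$ is 1-Lipschitz, $GHSW_p\ge SW_p$ in Klein coordinates. In these coordinates, $\alpha_R\to\alpha$ and $\beta_R\to\beta$ for the Euclidean $W_p$. This proves the second assertion.

For the first, put $t=(1-\langle\theta,v\rangle)/2$. Then
$$B^v(\exp_o\rho\theta)=\rho+\log\big(t+e^{-2\rho}(1-t)\big).$$
Replacing the logarithm by $Y_v(\theta)=\max(\log t,-K)$ makes an error whose $L^p(\sigma)$ norm tends to zero, uniformly in $\theta$ and $\rho\ge R$, as $R\to\infty$ and then $K\to\infty$.

Let $Y\in[-K,0]$ be independent of $\rho$. The distribution function of $\rho+Y$ equals $(b-R-\mathbb EY)/R$ for $R\le b\le2R-K$. Its quantile function is therefore $R+Ru+\mathbb EY$ for $u\in[K/R,1-K/R]$. For all other $u$, it lies within $K$ of $R+Ru$.

The $W_p$ distance between the two modified slices thus tends to $|\int Y_v\,d(\alpha-\beta)|$, uniformly in $v$. Letting $K\to\infty$ concludes the proof. ∎

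The fact that strong smoothing leaves only the difference of the means is known for Gaussian noise (Chen & Niles-Weed, 2022).

### A.6 Proof of Proposition 3.3

**1. Great circle.** Let $\alpha,\beta$ have densities $(1\pm\cos m\varphi)/(2\pi)$ on the circle $\theta=(\cos\varphi,\sin\varphi,0,\dots,0)$. Write $(v_1,v_2)=\varrho(\cos\varphi_0,\sin\varphi_0)$, and put
$$h=\sqrt{1-\varrho^2},\qquad a=\sqrt{\frac{1-h}{1+h}}\le e^{-h}.$$
The Fourier series $\log(1-\varrho\cos\varphi)=-\log(1+a^2)-2\sum_{l\ge1}a^l\cos(l\varphi)/l$ gives $|U(v)|\le2e^{-mh}/m$. Since $\sigma\{h\le t\}\lesssim t^{d-2}$, we get $\|U\|_p\lesssim m^{-1-(d-2)/p}$.

At the point $\varrho\cos t$, the two projected distribution functions differ by $2|\cos(m\varphi_0)\sin(mt)|/(\pi m)$. The $W_1$ distance between the slices is therefore
$$\frac{2\varrho|\cos m\varphi_0|}{\pi m}\int_0^\pi|\sin mt|\sin t\,dt .$$
Averaging in $v$ gives $SW_p\ge SW_1\gtrsim1/m$.

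**2. Equatorial band.** Let $f$ be the Legendre polynomial of degree $d+1$, and $s_0<1$ its largest zero. Put
$$\theta(s,\omega)=\big(\omega\cos(s/m),\ \sin(s/m)\big),\qquad s\in[-1,1],\ \omega\in S^{d-2}.$$
Let $\alpha$ and $\beta$ be the laws of $\theta(s,\omega)$, where $\omega$ is uniform and $s$ is independent, with density proportional to $f_+$ and $f_-$ respectively. The two normalizing constants agree, since $\int f=0$.

With $\delta=|(\omega,0)-v|$, we claim that
$$\Big|\int_{-1}^1f(s)\log|\theta(s,\omega)-v|\,ds\Big|\lesssim(1+m\delta)^{-d-1}.$$
For $m\delta\ge2$, this follows from Taylor's formula, because $f$ is orthogonal to polynomials of degree at most $d$. For $m\delta<2$, we may insert a factor $m$ inside the logarithm. We then use $|s-s_*|\lesssim m|\theta(s,\omega)-v|\le3$, where $s_*$ minimizes the distance to $v$.

Now $1-\langle\theta,v\rangle=|\theta-v|^2/2$ and $\delta\ge|v_d|$. Moreover, $\{\omega:\delta\le t\}$ has measure $O(t^{d-2})$. Integrating in $\omega$ gives
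$$|U(v)|\lesssim m^{-(d-2)}(1+m|v_d|)^{-2},$$
and the bound on $\|U\|_p$ follows.

For the lower bound, take $v=(\omega_0\cos a,\sin a)$ with $a\in[\pi/6,\pi/3]$. Then
$$\langle\theta(s,\omega),v\rangle=\cos(a-s/m)-\tfrac12\cos a\cos(s/m)\,|\omega-\omega_0|^2.$$
This is at most $\cos(a-s_0/m)$ on the support of $\beta$. For a small $c>0$, it exceeds that value by $\gtrsim1/m$ whenever $s\ge(1+s_0)/2$ and $|\omega-\omega_0|^2\le c/m$. This event has $\alpha$-probability $\gtrsim m^{-(d-2)/2}$. Hence $SW_p^p\gtrsim m^{-p-(d-2)/2}$. ∎

### A.7 Proof of Theorem 3.4

Let $(E^v)$ and $(F^v)$ denote the families $(P^v)$ and $(B^v)$, in either order. Let $\mathsf E_p$ and $\mathsf F_p$ be the corresponding discrepancies.

**The inequalities.** By Lemma A.1,
$$\mathsf E_p^p(\mu,\nu)\lesssim\sum_{j\ge0}2^{-jp}\Big|\int\Phi_j\,d(\mu-\nu)\Big|,\qquad\Phi_j=\int_S\psi_v(E^v)\,d\sigma .$$
Here each $\psi_v$ is a sum of $O(1)$ profiles or reflected profiles, with $\lambda=2^j$ and $T=O(1)$. Let $\chi$ be smooth, equal to one on $B(o,R)$, and compactly supported in $B(o,R+1)$. We claim that
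$$[\chi\Phi_j]_\lambda\lesssim\lambda^{-n/2}.\tag{16}$$

For $E=P$, this follows from (14). For $E=B$, take $\Theta\in C_c^\infty(B(o,R+2))$. By (3) and (8),
$$\Big|\int\Theta\,\Phi_j\,d\mathrm{vol}\Big|=\Big|\iint\psi_v(b)e^{nb}\mathcal R_v\Theta(b)\,db\,d\sigma\Big|\lesssim\lambda^{-n/2}\|\Theta\|_2.$$
Since $\Delta(\psi(B^v))=(\psi''+n\psi')(B^v)$, the same argument bounds $\Delta^{M/2}\Phi_j$ by $O(\lambda^{M-n/2})$ in $L^2(B(o,R+2))$. Interior elliptic regularity gives (16).

Next, every $\Theta\in C_c^N(B(o,R+1))$ satisfies
$$\Big|\int\Theta\,d(\mu-\nu)\Big|\lesssim\lambda^{(n+3)/2}[\Theta]_\lambda\,\mathsf F_2(\mu,\nu).\tag{17}$$
For $F=B$, this is Lemma A.3. For $F=P$, Euclidean Fourier inversion in polar coordinates writes $\Theta=\int g_v(\tanh P^v)\,d\sigma$, with
$$\operatorname{Lip}(g_v)\lesssim\int_0^\infty\tau^{n+1}|\hat\Theta(\tau v)|\,d\tau .$$
Split this integral at $\tau=\lambda$ and apply Cauchy–Schwarz and Plancherel. Its $L^2(\sigma)$ norm is then $O(\lambda^{(n+3)/2}[\Theta]_\lambda)$, which proves (17).

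Combining (16) and (17), we obtain for $p\ge2$
$$\mathsf E_p^p\lesssim\sum_j2^{j(3/2-p)}\,\mathsf F_2\lesssim\mathsf F_p .$$

**Optimality.** We hide a small atom in a background measure, as Zighem (2026, Section 4.2) does for $W_p$. Here the background must hide it from one slicing and leave it visible to the other.

Let $\Sigma=\{E^{e_1}=0\}$. For every $v$, the hypersurface $\{F^v=0\}$ passes through $o$, and its principal curvatures differ from those of $\Sigma$. It therefore contains a point of $B(o,R)\setminus\Sigma$. Choose a short closed arc in $B(o,R)\setminus\Sigma$ that crosses $\{F^v=0\}$ transversally at this point. The same arc works for nearby directions, so finitely many arcs suffice for all of $S$.

Let $\rho$ be normalized arclength on these arcs. There are $c>0$ and $\eta\in(0,R)$ such that:

- for every $v$, $F^v_\#\rho$ dominates $c$ times Lebesgue measure on $[-\eta,\eta]$;
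- for $v$ near $e_1$, $|E^v|\ge\eta$ on the support of $\rho$.

Put $x=\exp_o(\eta e_1/2)$ and, for $0<\varepsilon<1/2$,
$$\mu=(1-\varepsilon)\rho+\varepsilon\delta_o,\qquad\nu=(1-\varepsilon)\rho+\varepsilon\delta_x .$$
The distribution functions of their $F^v$-slices differ by at most $\varepsilon$, and only within $[-\eta/2,\eta/2]$. Both increase at rate at least $c/2$ on $[-\eta,\eta]$. Their quantile functions thus differ by at most $2\varepsilon/c$, so $\mathsf F_p\lesssim\varepsilon$.

For $v$ in a fixed neighbourhood of $e_1$, the measure $E^v_\#\mu$ has an atom of mass $\varepsilon$ at $0$, whereas $E^v_\#\nu$ gives no mass to $(-\eta/4,\eta/4)$. Hence $\mathsf E_p\gtrsim\varepsilon^{1/p}$. Letting $\varepsilon\to0$ excludes every exponent larger than $1/p$, in both directions and for every $p\ge1$. ∎
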